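# On the Price of User-Level Privacy for Language Identification and Generation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Han, Jiang and Gao gave error rates for differentially private (DP) language identification and generation when privacy protects a single string. We strengthen their theorem so that it protects a whole user. There are $n$ users with $m$ strings each, and no side information is public. Under pure $\varepsilon$-DP, both tasks have error $\exp(-(\frac12-o(1))\varepsilon n)$ as soon as $m\to\infty$, and the constant $\frac12$ is optimal. Under $(\varepsilon,\delta)$-DP with $\log(1/\delta)=o(n)$, generation attains the exact non-private minimax exponent for every $m$. For both tasks, $O(\log(1/\delta)/\varepsilon)$ users suffice for every rate $\exp(-o(nm))$. Our main result determines, for every countable collection, how many users a fully exponential generation rate requires. Up to factors polynomial in $1/\varepsilon$ and $\log(1/\delta)$, the answer is $\min\{1/\delta,\,1+\log^* d\}$, where $d$ is a new *elimination dimension*. For one collection of regular languages, an exponential rate is possible if and only if $\delta\ge 1/n$.

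## 1 Introduction

A contributor to a text corpus usually supplies many strings. Item-level differential privacy [Dwork et al., 2006] hides one of them, while user-level privacy hides all of them. We study the second guarantee in the agnostic statistical model of Høgsgaard and Pabbaraju [2026]. The learner knows a countable collection $\mathcal C$ of languages and sees i.i.d. strings from an unknown distribution $\mathcal D$. It has one of two goals.

- **Language Identification:** find a language in $\mathcal C$ that covers nearly as much mass as the best one.
- **Language Generation:** produce a string in the support of $\mathcal D$ that does not occur in the data.

Li et al. [2026a] studied the item-level problem with $n$ strings. Identification has error $\exp(-r(n))$ for every $r(n)=o(n)$. Given public side information, generation has error $\exp(-\Omega(n))$ under approximate DP and $\exp(-\Omega(\min\{1,\varepsilon\}n))$ under pure DP. Their extended version [Li et al., 2026b] removes the side information under approximate DP when $\log(1/\delta)=o(n)$. It also shows that pure DP without side information reaches every rate $\exp(-o(n))$ but, on some collections, no exponential rate.

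Li et al. [2026a] leave user-level privacy as an open direction. Their algorithms can be run with budget $\varepsilon/m$ per string, but the resulting bounds do not tend to zero when a fixed set of users supplies more text. We therefore ask:

*Which rates survive when whole users are protected, and how many users do they require?*

### 1.1 Main Results

Let $N=nm$ be the total number of strings. Table 1 lists our results.

Table 1: Rates without public side information, for constant $\varepsilon$. Here $r$ is any sublinear function, $p^\star$ is the unknown mass floor (Section 4), and $d$ is the elimination dimension. The notation $\widetilde O$ hides factors polynomial in $1/\varepsilon$ and $\log(1/\delta)$.

| | Item level [Li et al., 2026a,b] | User level (this paper) | Lower bound |
|---|---|---|---|
| Pure DP, both tasks | $e^{-r(n)}$ | $e^{-(1/2-o(1))\varepsilon n}$ if $m\to\infty$ | $1/2$ is optimal |
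| Approx. DP, generation, $\log(1/\delta)=o(n)$ | $e^{-\Omega(n)}$ | $(1-p^\star)^{(1-o(1))N}$ for all $m$ | minimax optimal even without privacy |
| Approx. DP, both tasks, fixed $n$ | not covered | $e^{-r(N)}$ with $O(\log(1/\delta)/\varepsilon)$ users | this many users are needed |
| Approx. DP, generation, fixed $n$ | not covered | $e^{-\Omega(N)}$ with $\widetilde O(\min\{1/\delta,1+\log^*d\})$ users | nearly tight for **every** collection |

The upper bounds of Li et al. [2026a] follow from our analysis (Remark 4.9). There are three groups of results.

- **Identification (Section 3).** The non-private rate holds even when the protected unit is a constant fraction of the data.
- **Generation (Section 4).** Users need not agree on a language, so plain voting fails. We give aggregation rules that avoid this problem. Our main result, Theorem 4.7, characterizes the number of users needed for an exponential rate.
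- **Lower Bounds (Section 5).** A two-language instance shows that the first three rows are sharp. A reduction from the interior point problem handles the last row.

**Why exponential rates need more users.** A user misses a set of strings of small mass $\eta$ with probability about $e^{-\eta m}$. A learner aiming at $e^{-o(m)}$ may fail on such events. An exponential learner may not, once $\eta$ is small compared with its exponent. It must therefore succeed when different users have ruled out different languages. Choosing privately how many of these eliminations to accept is an interior point problem.

### 1.2 Related Work

**Language Identification and Generation.** The two tasks go back to Gold [1967] and Kleinberg and Mullainathan [2024]. Kalavasis et al. [2025] studied their statistical rates, and Mehrotra et al. [2026] studied item-level privacy under continual release.

The work closest to Theorem 4.7 is that of Wang and Ye [2026]. They characterize item-level private *uniform* generation in the realizable setting by the closure dimension and a nested branching dimension. Their lower bound is $\log^*$ of the latter, and their upper bound is exponential in it. Like them, we use a rank of nested sets and a reduction from interior point. Their sets are intersections of languages that contain the observed strings. Ours are unions of languages that avoid the absent strings, and our rank is fractional. In our setting the $\log^*$ dependence is also achieved.

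**User-Level Privacy.** Levy et al. [2021] studied learning with many examples per user. Ghazi et al. [2021] showed that $O(\log(1/\delta)/\varepsilon)$ users suffice for privately learnable classes at fixed accuracy and confidence; see also Bun et al. [2023]. We ask how fast the error can decay with so few users.

**Borrowed Techniques.** Our aggregation lemmas are variants of sample-and-aggregate [Nissim et al., 2007], propose-test-release [Dwork and Lei, 2009] and FriendlyCore [Tsfadia et al., 2022]. The score in Theorem 4.3 adapts inverse sensitivity [Asi and Duchi, 2020, Fang et al., 2022]. Lemma A.4 uses the heavy-path embedding of Kaplan et al. [2020]. The main lower bound uses a hidden random path as in Bun et al. [2015], the Ramsey method of Alon et al. [2019], and a statistical form of locking sequences [Blum and Blum, 1975]. Our rank resembles the Cantor–Bendixson ranks that Luo and Schulte [2006] use to count mind changes.

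## 2 Preliminaries

**Notation.** The universe is $\mathcal U=\{u_1,u_2,\dots\}$, and $\mathcal U_t=\{u_1,\dots,u_t\}$ with $\mathcal U_0=\varnothing$. The collection is $\mathcal C=\{L_1,L_2,\dots\}$. If it is finite, indices beyond $|\mathcal C|$ are ignored. Logarithms are natural, except that $\log^*$ is the iterated binary logarithm, with $\log^*x=0$ for $x\le1$ and $\log^*\infty=\infty$. Distances between distributions are in total variation. The rate functions $r$ and $\rho$ are nonnegative.

### 2.1 Language Identification and Generation

A dataset is $S=(S_1,\dots,S_n)$, where $S_j\in\mathcal U^m$ is the *record* of user $j$. All $N=nm$ strings are drawn independently from $\mathcal D$. We write $F_j$ for the set of strings in $S_j$ and $\widehat{\mathcal D}_j$ for its empirical distribution. With $\mathrm{err}_{\mathcal D}(L)=\mathcal D(\mathcal U\setminus L)$, the errors of an algorithm $\mathcal A$ are

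$$\mathrm{IdErr}=\mathbb E[\mathrm{err}_{\mathcal D}(\mathcal A(S))]-\inf_{L\in\mathcal C}\mathrm{err}_{\mathcal D}(L),\qquad \mathrm{GenErr}=\Pr\Big[\mathcal A(S)\notin\mathrm{supp}(\mathcal D)\setminus\bigcup_jF_j\Big].$$

### 2.2 Differential Privacy

**Definition 2.1 (User-Level DP).** Two datasets are neighbors if they differ in one record. An algorithm is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in O]\le e^\varepsilon\Pr[\mathcal A(S')\in O]+\delta$ for all neighbors $S,S'$ and all output sets $O$. It is $\varepsilon$-DP if $\delta=0$.

**Lemma 2.2 (Standard Tools [McSherry and Talwar, 2007, Dwork and Roth, 2014]).** *Post-processing preserves DP, and the parameters add under adaptive composition. If $S,S'$ differ in at most $s$ records, an $(\varepsilon,\delta)$-DP algorithm satisfies*

$$\Pr[\mathcal A(S)\in O]\le e^{\varepsilon s}\Pr[\mathcal A(S')\in O]+\delta\,\frac{e^{\varepsilon s}-1}{e^\varepsilon-1}.$$

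*For a score $q$ of sensitivity $1$ on a finite set, the exponential mechanism, which picks $i$ with probability proportional to $e^{\varepsilon q(i)/2}$, is $\varepsilon$-DP.*

The next two lemmas are proved in Appendix A.

**Lemma 2.3 (Ballots).** *Let each user turn its record into a ballot $B_j\subseteq[f]$. Fix $i^\circ\in[f]$ and $G\subseteq[f]$, and suppose that each ballot satisfies $i^\circ\in B_j\subseteq G$ with probability at least $1-\beta$. The exponential mechanism with score $|\{j:i\in B_j\}|$ is $\varepsilon$-DP. Its output lies outside $G$ with probability at most $fe^{-\varepsilon n/2}(1+\beta(e^\varepsilon-1))^n$.*

**Lemma 2.4 (Consensus).** *Let $\varepsilon,\delta\in(0,1)$ and*
$$n\ge n_0(\varepsilon,\delta):=2+\frac8\varepsilon\log\frac4\delta .$$
*Let each user turn its record into a distribution $\nu_j$ on a countable set. Call a set of users a* cluster *if their distributions all lie within $\delta/8$ of one distribution. There is an $(\varepsilon,\delta)$-DP algorithm that, whenever some cluster has at least $3n/4$ users, outputs a draw from $\nu_j$ for a member $j$ of a largest cluster.*

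## 3 User-Level Private Language Identification

**Assumption 3.1 (Attained Optimum).** *Some language in $\mathcal C$ minimizes $\mathrm{err}_{\mathcal D}$. The least index of a minimizer is $i^\star$.*

Each user casts one vote, which equals $i^\star$ with nearly exponential confidence. The two algorithms differ in how they count the votes.

### 3.1 Pure DP Identification

**Theorem 3.2 (Pure DP Identification).** *Let $\rho(m)=o(m)$, $\varepsilon>0$ and $n,f\in\mathbb N$. There is an $\varepsilon$-DP identifier such that, under Assumption 3.1 with $i^\star\le f$ and for all $m\ge m_0(\mathcal C,\mathcal D,\rho)$,*

$$\mathrm{IdErr}\le f\,e^{-\varepsilon n/2}\big(1+e^{\varepsilon-\rho(m)}\big)^n.\tag{1}$$

Fix $\varepsilon$ and take $f=n$ and $\rho(m)=\sqrt m$. Then (1) is $\exp(-(\frac12-o(1))\varepsilon n)$ whenever $n,m\to\infty$, at any relative speed.

### 3.2 Approximate DP Identification

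**Theorem 3.3 (Approximate DP Identification).** *Let $r(N)=o(N)$, $\varepsilon,\delta\in(0,1)$ and $n\ge n_0(\varepsilon,\delta)$. There is an $(\varepsilon,\delta)$-DP identifier such that, under Assumption 3.1, $\mathrm{IdErr}\le e^{-r(nm)}$ for all $m\ge m_0(\mathcal C,\mathcal D,r)$.*

The threshold $m_0$ does not depend on $n$, $\varepsilon$ or $\delta$. Both proofs are in Appendix B.

## 4 User-Level Private Language Generation

For generation, all languages are infinite. Let $K=\mathrm{supp}(\mathcal D)$. A language is *good* if it is contained in $K$, and *bad* otherwise. We keep the assumptions of Høgsgaard and Pabbaraju [2026] and Li et al. [2026a].

**Assumption 4.1 (Admissibility).** *Some language is good, and for some $W\in\mathbb N$ every bad language meets $\mathcal U_W\setminus K$.*

This depends only on $K$, so we call both $\mathcal D$ and $K$ *admissible*. Let $W$ be the least such integer and $i^\star$ the least good index. Put $T=L_{i^\star}\cap\mathcal U_W$ and $p^\star=\min_{u\in T}\mathcal D(u)$, with $p^\star=1$ if $T=\varnothing$. The learner knows none of these.

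For a finite set $F$, the *pointer* of Høgsgaard and Pabbaraju is $P_i(F)=\min\{t:u_t\in L_i\setminus F\}$. It is nondecreasing in $F$, and

$$P_i(F)\le W\ \text{ if $L_i$ is bad and } F\subseteq K,\qquad P_{i^\star}(F)>W\ \text{ if }T\subseteq F.\tag{2}$$

To *generate from* $L_i$ means to output a uniform choice among its first $\lceil Ne^{N^2}\rceil$ strings. If $L_i$ is good, this fails with probability at most $e^{-N^2}$. All upper bounds of this section are proved in Appendix C.

### 4.1 Pure DP Generation

**Theorem 4.2 (Pure DP Generation).** *For $\rho,\varepsilon,n,f$ as in Theorem 3.2, there is an $\varepsilon$-DP generator such that, for every admissible $\mathcal D$ with $i^\star\le f$ and all $m\ge m_0(\mathcal C,\mathcal D,\rho)$, $\mathrm{GenErr}$ is at most the right side of (1) plus $e^{-N^2}$.*

*Proof idea.* A user approves a language if its pointer at a low frequency threshold is at least every pointer at a higher threshold. The language with the best population pointer at an intermediate threshold is then on almost every ballot.

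So the error is exponential in the number of users once $m\to\infty$. At $m=1$ this is impossible in general [Li et al., 2026b].

### 4.2 Approximate DP Generation

**Theorem 4.3 (The Non-Private Exponent).** *Let $\varepsilon,\delta\in(0,1)$, $f\in\mathbb N$, $\tau=\lceil\frac2\varepsilon\log\frac{4f}\delta\rceil$ and $n>2\tau$. There is an $(\varepsilon,\delta)$-DP generator such that, for every $m\ge1$ and every admissible $\mathcal D$ with $i^\star\le f$,*

$$\mathrm{GenErr}\le|T|\binom n{2\tau}(1-p^\star)^{(n-2\tau)m}+e^{-N^2}.$$

Thus privacy costs the data of $2\tau$ users. Suppose that $\varepsilon$ is fixed, $f=n\to\infty$, $\log(1/\delta)=o(n)$ and $T\ne\varnothing$. Then $\tau=o(n)$, and the bound is $(1-p^\star)^{(1-o(1))N}$ uniformly in $m$.

For fixed $n$, Theorem 4.3 covers only boundedly many values of $i^\star$. The next theorem covers all admissible distributions.

**Theorem 4.4 (Nearly Exponential Rates).** *Let $r(N)=o(N)$, $\varepsilon,\delta\in(0,1)$ and $n\ge n_0(\varepsilon,\delta)$. There is an $(\varepsilon,\delta)$-DP generator such that every admissible $\mathcal D$ has $\mathrm{GenErr}\le e^{-r(nm)}$ for all large $m$.*

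### 4.3 Exponential Rates with Few Users

A generator for $n$ users, defined for every $m$, is *exponential* if each admissible $\mathcal D$ has a $\kappa>0$ with $\mathrm{GenErr}\le e^{-\kappa m}$ for all large $m$. Let $n_{\exp}(\mathcal C,\varepsilon,\delta)$ be the least $n$ for which an exponential $(\varepsilon,\delta)$-DP generator exists. Without privacy, one user suffices.

For $\Gamma\subseteq\mathcal C$ and a finite set $Y\subseteq\mathcal U$, write
$$\Gamma-Y=\{L\in\Gamma:L\cap Y=\varnothing\},\qquad V(\Gamma)=\bigcup_{L\in\Gamma}L.$$
So $\Gamma-Y$ consists of the languages that survive when the strings of $Y$ are declared absent. Fix $\gamma\in(0,1)$.

**Definition 4.5 (Dispersion).** A family $\mathcal V$ of subsets of $\mathcal U$ is *dispersed* if some random $V\in\mathcal V$ with finitely many values satisfies $\Pr[x\in V]\le1-\gamma$ for all but finitely many $x\in\mathcal U$. The empty family is not dispersed.

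**Definition 4.6 (Elimination Dimension).** Say that $\mathrm{rk}(\Gamma)\ge0$ if $\Gamma\ne\varnothing$. Say that $\mathrm{rk}(\Gamma)\ge k+1$ if, for every $t\ge0$, the family

$$\mathcal V_k(\Gamma,t)=\{V(\Gamma-Y):\ Y\subseteq\mathcal U\setminus\mathcal U_t\text{ finite},\ \mathrm{rk}(\Gamma-Y)\ge k\}$$

is dispersed. The *elimination dimension* $\mathrm{edim}_\gamma(\mathcal C)$ is the supremum of $\mathrm{rk}(\mathcal C-Z)$ over finite $Z\subseteq\mathcal U$.

A family that contains a dispersed family is dispersed. By induction, $\mathrm{rk}\ge k+1$ implies $\mathrm{rk}\ge k$, and $\mathcal V_k(\Gamma,t)$ shrinks as $k$ or $t$ grows.

**Theorem 4.7 (Main Theorem).** *There is an absolute constant $c_0$ with the following property. Let $\mathcal C$ be any nonempty countable collection of infinite languages, let $\varepsilon,\delta\in(0,1)$, and let $d=\mathrm{edim}_{\delta/16}(\mathcal C)$. Then*

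$$\min\Big\{\frac1{2\delta},\ \log^*d-\log^*\frac1\delta-c_0\Big\}\ \le\ n_{\exp}(\mathcal C,\varepsilon,\delta)\ \le\ \min\Big\{\Big\lceil\frac1\delta\Big\rceil,\ \frac{c_0}\varepsilon(1+\log^*d)\log^2\frac2\delta\Big\}.$$

The lower bound is proved in Section 5. For the algorithm, let $\gamma=\delta/16$ and $d<\infty$. A *state* is a pair $v=(\Gamma,t)$, where $t\ge0$ and $\Gamma=\mathcal C-Z\neq\varnothing$ for some finite $Z$. Its *level* $\mathrm{lev}(v)$ is the least $k$ for which $\mathcal V_k(v)$ is not dispersed. Since $\mathcal V_{d+1}(v)$ is empty, $\mathrm{lev}(v)\le d+1$.

Fix an enumeration, independent of $m$, of the countable family $\mathcal V_{\mathrm{lev}(v)}(v)$. Lemma C.1 provides a distribution $\mu_v$ on $V(\Gamma)$ whose atoms have mass at most $e^{-N}$. It gives mass at least $1-\gamma$ to each of the first $m$ members of that family, or to all members if there are fewer.

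**Algorithm 1** Exponential Generation with Few Users

1. User $j$ computes $\Gamma_t=\mathcal C-(\mathcal U_t\setminus F_j)$. Its *run* is the sequence of states $(\Gamma_t,t)$ with $0\le t\le m$ and $\Gamma_t\ne\varnothing$.
2. Its *checkpoints* are the first state of the run and each state whose level is lower than that of its predecessor. Its *word* lists the checkpoints, repeating the last one up to length $d+2$.
3. Select a position $\ell$ by Lemma A.4 with parameters $(\varepsilon/2,\delta/2)$. At least $3n/4$ words agree through position $\ell$, and $\ell$ is at least the length of the common prefix of all words.
4. User $j$ takes the $\ell$-th letter $v$ of its word and the last time $t$ of its run with $\mu_v(V(\Gamma_t))\ge1-\gamma$. It lets $\nu_j$ be $\mu_v$ conditioned on $V(\Gamma_t)$.
5. Return the output of Lemma 2.4 with parameters $(\varepsilon/2,\delta/2)$.

*Proof idea.* With exponentially high probability, all runs agree until every bad language is eliminated and the level has settled. Every later checkpoint is safe. The last common checkpoint puts mass at least $1-\gamma$ on valid strings. Step 4 removes the remaining mass, and this change is small enough to be charged to $\delta$.

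**Corollary 4.8.** *(a) The largest value of $n_{\exp}$ over collections of $k$ languages is $\min\{1/\delta,1+\log^*k\}$, up to factors polynomial in $1/\varepsilon$ and $\log(2/\delta)$.*

*(b) Let $\mathcal U=\{0,1\}^*$. For each $v\in\mathcal U$, let $\mathcal C$ contain the regular language of all prefixes of $v000\cdots$. For every $\varepsilon>0$, an exponential $(\varepsilon,\delta)$-DP generator for $n$ users exists if and only if $\delta\ge1/n$.*

The value $\delta=1/n$ permits publishing the entire record of a random user. So the collection in (b) admits no exponential generator with a fixed number of users and meaningful privacy. By Theorem 4.4, it admits every nearly exponential rate.

**Remark 4.9 (Item-Level Consequences).** Split $N$ strings into blocks of size $m$ and treat the blocks as users. Ignoring leftover strings at most doubles the collision term. If $m\to\infty$ slowly enough, Theorems 3.2 and 4.2 give any rate $e^{-r(N)}$ under pure DP. Theorem 4.3 with $m=1$ gives the exponential rate under approximate DP.

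Finally, suppose that a window $W'\ge W$ and a mass floor $p_0$ on $L_{i^\star}\cap\mathcal U_{W'}$ are public. The ballots $\{i\le f:L_i\cap\mathcal U_{W'}\subseteq F_j\}$ have $\beta\le W'(1-p_0)^m\le1/8$ for a constant $m$. For $\varepsilon\le1$, Lemma 2.3 gives selection error at most $fe^{-\varepsilon n/4}$. This recovers the rate $\exp(-\Omega(\min\{1,\varepsilon\}N))$.

## 5 Lower Bounds for User-Level Identification and Generation

Let $L=\{u_1\}\cup\{u_2,u_4,\dots\}$, $L'=\{u_1\}\cup\{u_3,u_5,\dots\}$ and $\mathcal C=\{L,L'\}$. Fix $0<p<q\le1/2$. Let $\mathcal D$ and $\mathcal D'$ have supports $L$ and $L'$, with $\mathcal D(u_1)=\mathcal D'(u_1)=1-q$ and $\mathcal D(u_2)=\mathcal D'(u_3)=p$. Both are admissible, with $W\le3$ and $p^\star\ge p$.

For a generator, let $\Sigma$ be the sum of its errors under $\mathcal D$ and $\mathcal D'$. For an identifier, let $\Sigma$ be that sum divided by $q$, the excess risk of the wrong language.

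**Theorem 5.1 (Two Languages).** *For all $n$ and $m$:*

*(a) Every $\varepsilon$-DP algorithm has $\Sigma\ge\frac12e^{-\varepsilon\lceil n/2\rceil}$.*

*(b) Let $0\le s\le n$ be an integer with $\delta\frac{e^{\varepsilon s}-1}{e^\varepsilon-1}\le\frac12$. Every $(\varepsilon,\delta)$-DP algorithm has $\Sigma\ge\frac14e^{-\varepsilon s}(1-q)^{(n-s)m}$. For $s=0$ this holds without privacy.*

*Proof.* Let $O=L\setminus\{u_1\}$ for generation and $O=\{L\}$ for identification. If $u_1$ occurs in the data, outputs outside $O$ fail under $\mathcal D$, and outputs in $O$ fail under $\mathcal D'$. We use an event $E$ that forces $u_1$ to occur, keeps the users independent, and has the same probability under both distributions. With $a=\Pr_{\mathcal D}[\mathcal A\notin O\mid E]$ and $b=\Pr_{\mathcal D'}[\mathcal A\in O\mid E]$, we have $\Sigma\ge\Pr[E](a+b)$.

(a) Let $E$ say that the first string of user $1$ is $u_1$, so $\Pr[E]\ge1/2$. Form a hybrid dataset in which the first $\lfloor n/2\rfloor$ users follow their conditional law under $\mathcal D$, and the others follow theirs under $\mathcal D'$. Apply group privacy to the events $\mathcal A\notin O$ and $\mathcal A\in O$ on the hybrid. Adding the two inequalities gives $1\le e^{\varepsilon\lceil n/2\rceil}(a+b)$.

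(b) Let $E$ also say that the last $n-s$ users hold only $u_1$. Then $\Pr[E]\ge\frac12(1-q)^{(n-s)m}$. The two conditional laws differ in at most $s$ users, so $1-a\le e^{\varepsilon s}b+\frac12$. Hence $a+b\ge\frac12e^{-\varepsilon s}$. □

Part (a) matches Theorems 3.2 and 4.2. Part (b) with $s=0$ and $q$ close to $p$ shows that $-\log(1-p)$ is the best exponent per string that can be guaranteed from $p^\star\ge p$.

If $\delta\le\varepsilon^2/4$, part (b) applies to every $s\le\min\{n,\log(1/\delta)/(2\varepsilon)\}$. Taking $s=n$ shows that $\Omega(\log(1/\delta)/\varepsilon)$ users are needed for vanishing error. For larger $n$, the data of that many users is lost from the exponent, as in Theorem 4.3.

We now turn to arbitrary collections. An *interior point* of $z\in[M]^n$ is a number between $\min_jz_j$ and $\max_jz_j$, inclusive. Appendix D proves the following form of the lower bound of Bun et al. [2015] and Alon et al. [2019]. We need it for all $\delta<1/n$.

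**Lemma 5.2 (Interior Point Lower Bound).** *Let $\beta=(1-n\delta)/4>0$. Suppose that an $(\varepsilon,\delta)$-DP algorithm $[M]^n\to[M]$ returns an interior point of every input with probability at least $1-\beta$. Then $\log^*M\le n+\log^*(ne^\varepsilon/\beta)+O(1)$.*

**Theorem 5.3 (Lower Bound for Every Collection).** *Let $\varepsilon>0$, $\gamma\in(0,1)$ and $\beta=(1-n\delta)/4>0$. If $\mathcal C$ has an exponential $(\varepsilon,\delta)$-DP generator $\mathcal A$ for $n$ users, then*

$$\log^*\mathrm{edim}_\gamma(\mathcal C)\le n+\log^*\frac{ne^\varepsilon}{\beta\gamma}+O(1).$$

*Proof.* **Step 1: an exponential generator tolerates unequal users.** Let $\pi(u_t)=2^{-t}$, and let $\pi_A$ be $\pi$ conditioned on $A$. For an admissible $K$, let $\kappa$ be an exponent of $\mathcal A$ under $\pi_K$. Choose $t(K)$ so that
$$\big(\pi(K\cap\mathcal U_{t(K)})/\pi(K)\big)^n\ge e^{-\kappa/2}.$$
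Consider finite sets $X_1,\dots,X_n$ with $K\cap\mathcal U_{t(K)}\subseteq X_j\subseteq K$. Under $\pi_K$, the event that each record $S_j$ lies in $X_j^m$ has probability at least $e^{-\kappa m/2}$. Given this event, the records are independent with laws $\pi_{X_j}^m$. So on records with these laws, $\mathcal A$ outputs an unseen string of $K$ with probability at least $1-e^{-\kappa m/2}$, for all large $m$.

**Step 2: a random chain of supports.** Let $d$ be an integer and $Z_0$ a finite set with $\mathrm{rk}(\mathcal C-Z_0)\ge d$. We build stages $a=0,\dots,d$. Stage $a$ has a finite set $Z_a$ and an integer $t_a$. With $A_{-1}=\varnothing$, these determine

$$\Gamma_a=\mathcal C-Z_a,\quad K_a=V(\Gamma_a)\cup A_{a-1},\quad A_a=K_a\cap\mathcal U_{t_a},\quad R_a=K_a\setminus\mathcal U_{t_a}.$$

We maintain $\mathrm{rk}(\Gamma_a)\ge d-a$ and $K_a\cap Z_a=\varnothing$. Then $K_a$ is admissible, because it contains the languages of $\Gamma_a\neq\varnothing$ and every other language meets $Z_a$.

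Put $t_0=t(K_0)$. Given stage $a<d$, the family $\mathcal V_{d-a-1}(\Gamma_a,t_a)$ is dispersed. So there are a random finite set $Y\subseteq\mathcal U\setminus\mathcal U_{t_a}$ with finitely many values, and an integer $t'\ge t_a$, such that $\mathrm{rk}(\Gamma_a-Y)\ge d-a-1$ always and
$$\Pr[x\in V(\Gamma_a-Y)]\le1-\gamma\quad\text{for all }x\notin\mathcal U_{t'}.$$
Draw $Y$ and put $Z_{a+1}=Z_a\cup Y$. The set $A_a$ avoids both $Z_a$ and $Y$, so the invariants persist. Put $t_{a+1}=\max\{t',t(K_{a+1})\}$.

The sets $K_a$ and $R_a$ decrease with $a$, and the sets $A_a$ increase. Also $R_{a+1}\subseteq V(\Gamma_a-Y)\setminus\mathcal U_{t'}$. Therefore every $x\in\mathcal U$ satisfies

$$\Pr[x\in R_{a+1}\mid\text{stages }0,\dots,a]\le(1-\gamma)\,\mathbf 1\{x\in R_a\}.\tag{3}$$

**Step 3: the reduction.** Let $s=\lceil\log(2/\beta)/\gamma\rceil$ and $M=\lfloor d/s\rfloor$. If $M=0$, then $d<s$ already satisfies the claimed bound. Otherwise, on input $z\in[M]^n$, draw a chain and give user $j$ an independent record of $m$ draws from $\pi_{A_{sz_j}}$. Run $\mathcal A$ to get a string $x$. Return the largest $y\in[M]$ with $x\in R_{sy}$, or $1$ if there is none. The chain does not depend on $z$, and $z_j$ affects only one record. So this algorithm is $(\varepsilon,\delta)$-DP.

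Let $a=s\min_jz_j$. Each $A_{sz_j}$ lies between $A_a$ and $K_a$, so Step 1 applies to $K_a$. With probability tending to $1$ as $m\to\infty$, the data contain all of $A_a$ and $x$ is an unseen string of $K_a$. Then $x\in R_a$, so $y\ge\min_jz_j$. There are finitely many chains and inputs. Hence one value of $m$ makes this step fail with probability at most $\beta/2$ on every input.

Let $b=s\max_jz_j$. Given stages $0,\dots,b$, the string $x$ is independent of the later stages. The event $y>\max_jz_j$ requires $x\in R_{b+s}$. By (3), its probability is at most $(1-\gamma)^s\le\beta/2$.

Lemma 5.2 now bounds $M$. Since $d<s(M+1)$, we have $\log^*d\le\max\{\log^*s,\log^*M\}+O(1)$. This gives the claimed bound for every finite $d\le\mathrm{edim}_\gamma(\mathcal C)$. □

For the lower bound in Theorem 4.7, take $\gamma=\delta/16$ and suppose that $n\le1/(2\delta)$. Then $\beta\ge1/8$ and $ne^\varepsilon/(\beta\gamma)=O(\delta^{-2})$. Hence $n\ge\log^*d-\log^*(1/\delta)-O(1)$.

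## 6 Conclusion

Protecting whole users preserves the non-private rates of both tasks under approximate DP when $\log(1/\delta)=o(n)$. Under pure DP with growing records, the optimal exponent is $\varepsilon/2$ per user. With a fixed number of users, nearly exponential rates require no condition on the collection. Fully exponential generation does, and the elimination dimension determines its price.

## References

N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*, 2020.

L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 1975.

M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. *FOCS*, 2015.

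M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.

E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. *STOC*, 2023.

C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

P. Erdős and R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proc. London Math. Soc.*, 1952.

J. Fang, W. Dong, and K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. *CCS*, 2022.

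B. Ghazi, R. Kumar, and P. Manurangsi. User-level private learning via correlated sampling. *NeurIPS*, 2021.

E. M. Gold. Language identification in the limit. *Information and Control*, 1967.

M. M. Høgsgaard and C. Pabbaraju. Agnostic language identification and generation. *NeurIPS*, 2026. arXiv:2601.23258.

A. Kalavasis, A. Mehrotra, and G. Velegkas. On the limits of language generation: Trade-offs between hallucination and mode-collapse. *STOC*, 2025.

H. Kaplan, K. Ligett, Y. Mansour, M. Naor, and U. Stemmer. Privately learning thresholds: Closing the exponential gap. *COLT*, 2020.

J. Kleinberg and S. Mullainathan. Language generation in the limit. *NeurIPS*, 2024.

D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, and A. T. Suresh. Learning with user-level privacy. *NeurIPS*, 2021.

X. Li, A. Han, J. Jiang, and J. Gao. On the price of privacy for language identification and generation. *NeurIPS*, 2026a.

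X. Li, A. Han, J. Jiang, and J. Gao. On the price of privacy for language identification and generation (extended version). arXiv:2604.07238, November 2026b.

W. Luo and O. Schulte. Mind change efficient learning. *Information and Computation*, 2006.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

A. Mehrotra, G. Velegkas, X. Yu, and F. Zhou. Differentially private language generation and identification in the limit. *COLT*, 2026. arXiv:2604.08504.

K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.

E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, and U. Stemmer. FriendlyCore: Practical differentially private aggregation. *ICML*, 2022.

D. Wang and P. Ye. Private uniform language generation. arXiv:2611.00797, 2026.

# Appendix

## A Useful Lemmas

**Lemma A.1 (Accuracy).** *For $\rho(m)=o(m)$, put $\theta=\sqrt{(\rho(m)+\log 2m)/(2m)}$, so that $\theta\to0$. Fix at most $m$ subsets of $\mathcal U$. Call user $j$* accurate *if $\widehat{\mathcal D}_j$ and $\mathcal D$ differ by at most $\theta$ on each of them. A user is accurate with probability at least $1-e^{-\rho(m)}$.*

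*Proof.* Hoeffding's inequality and a union bound give failure probability at most $2me^{-2m\theta^2}=e^{-\rho(m)}$. □

**Lemma A.2 (Repair).** *Let $\mathcal A$ be $(\varepsilon,\delta)$-DP with $\varepsilon\le1$. If $\mathcal A'(S)$ is within distance $\beta$ of $\mathcal A(S)$ for every $S$, then $\mathcal A'$ is $(\varepsilon,\delta+4\beta)$-DP.*

*Proof.* For neighbors, $\Pr[\mathcal A'(S)\in O]\le\beta+\delta+e^\varepsilon(\Pr[\mathcal A'(S')\in O]+\beta)$, and $1+e^\varepsilon\le4$. □

*Proof of Lemma 2.3.* The score has sensitivity $1$. Let $X$ count the ballots that violate $i^\circ\in B_j\subseteq G$. Then $i^\circ$ scores at least $n-X$, and each index outside $G$ scores at most $X$. Given the data, the failure probability is at most $fe^{-\varepsilon(n-2X)/2}$. By independence, $\mathbb E e^{\varepsilon X}\le(1+\beta(e^\varepsilon-1))^n$. □

*Proof of Lemma 2.4.* Let $w(S)$ be the largest size of a cluster. Subsets of clusters are clusters, so $w$ has sensitivity $1$. The bit
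$$b=\mathbf 1\{w(S)+\mathrm{Lap}(1/\varepsilon)>(5n+2)/8\}$$
is therefore $\varepsilon$-DP. Overwrite $b$ by $1$ if $w(S)\ge3n/4$, and by $0$ if $w(S)\le(n+1)/2$. This changes $b$ with probability at most $\frac12e^{-\varepsilon(n-2)/8}\le\delta/8$. By Lemma A.2, the new bit is $(\varepsilon,\delta/2)$-DP.

Let $\nu(S)$ be the distribution of a member of a largest cluster, chosen by a fixed rule. Output a draw from $\nu(S)$ if $b=1$, and a fixed default otherwise.

Let $S,S'$ be neighbors. If one of them has $w\le(n+1)/2$, its bit is always $0$. Both outputs are then the same post-processing of the bit. Otherwise the two chosen clusters share at least two users, and hence an unchanged user. That user's distribution is within $\delta/4$ of both $\nu(S)$ and $\nu(S')$. Replacing $\nu(S)$ by $\nu(S')$ thus costs at most $\delta/2$, after which both outputs are the same post-processing of the bit. This proves $(\varepsilon,\delta)$-DP. □

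**Lemma A.3 (Cohen et al. [2023]).** *There is an absolute constant $c_1$ with the following property. Let $\varepsilon,\delta\in(0,1)$, $H\ge2$ and*
$$s\ge\frac{c_1}{\varepsilon}\,\log^*H\,\log^2\frac{2\log^*H}\delta.$$
*Then some $(\varepsilon,\delta)$-DP algorithm $[H]^s\to[H]$ returns an interior point of every input with probability at least $1-\delta$.*

Run this algorithm with $\delta/5$ and replace any wrong output by the smallest input. By Lemma A.2, after enlarging $c_1$ we may assume that it *always* returns an interior point.

**Lemma A.4 (Private Prefix Length).** *Let each user turn its record into a word of length $H$ that starts with a fixed letter. Suppose that $s=\lfloor n/4\rfloor$ satisfies the bound in Lemma A.3. There is an $(\varepsilon,\delta)$-DP algorithm whose output $\ell\in[H]$ always has two properties: it is at least the length of the common prefix of all words, and at least $3n/4$ words share their first $\ell$ letters.*

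*Proof.* For $c\in[s]$, let $g_c$ be the greatest length of a prefix shared by at least $n-c+1$ words. Then $1\le g_1\le\dots\le g_s\le H$, and every $\ell\in[g_1,g_s]$ has both properties. Apply the interior point algorithm to $g_1,\dots,g_s$ in random order. For privacy, it suffices to show that neighbors $S,S'$ give multisets that differ in at most one element.

Call a prefix *heavy* if at least $n-s+1$ words of $S$, or at least $n-s+1$ words of $S'$, start with it. Two sets of $n-s+1$ users share at least two users, so they share an unchanged one. Hence any two heavy prefixes are nested.

Let $y$ be the longest heavy prefix, and let $a_j$ be the length of the common prefix of $y$ and word $j$. In either dataset and for $c\le s$, we have $g_c\ge\ell$ if and only if at least $n-c+1$ users have $a_j\ge\ell$. So $g_1,\dots,g_s$ are the $s$ smallest of the numbers $a_j$.

Let $b_1\le\dots\le b_{n-1}$ be these numbers for the unchanged users, and let $a$ be the number for the changed user. The multiset is $\{b_1,\dots,b_{s-1},\min(b_s,a)\}$, and only its last element can change. □

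## B Proofs for Section 3 (Identification)

Given a horizon $f$, user $j$ considers the languages with index at most $\min\{f,m\}$. It votes for the least index whose empirical risk is within $2\theta$ of the smallest empirical risk among them.

Apply Lemma A.1 to these languages. Let $f\ge i^\star$. Take $m\ge i^\star$ so large that every $i<i^\star$ has excess risk greater than $4\theta$. For an accurate user, $i^\star$ qualifies and no earlier index does. So each vote equals $i^\star$ with probability at least $1-e^{-\rho(m)}$. In both proofs we bound $\mathrm{IdErr}$ by the probability of not selecting $i^\star$.

*Proof of Theorem 3.2.* Apply Lemma 2.3 to the singleton ballots, with $i^\circ=i^\star$ and $G=\{i^\star\}$. □

*Proof of Theorem 3.3.* Take $f=m$ and $\rho(m)=4+4m\sup_{N'\ge m}r(N')/N'$, which is $o(m)$. Apply Lemma 2.4 with $\nu_j$ the point mass at the vote of user $j$. Point masses in one cluster coincide. So the output is $i^\star$ unless more than $n/4$ votes are wrong. That event has probability at most $2^ne^{-n\rho(m)/4}\le e^{-r(nm)}$. □

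## C Proofs for Section 4 (Generation)

In this appendix, accuracy refers to the singletons $\{u_1\},\dots,\{u_m\}$.

### C.1 Proof of Theorem 4.2

For a distribution $Q$, let $F(Q,a)=\{u\in\mathcal U_m:Q(u)>a\}$. Use the ballots

$$B_j=\Big\{i\le f:\ P_i\big(F(\widehat{\mathcal D}_j,0)\big)\ge\max_{i'\le f}P_{i'}\big(F(\widehat{\mathcal D}_j,2\theta)\big)\Big\}.$$

Let $i^\circ$ maximize $P_i(F(\mathcal D,\theta))$ over $i\le f$. This index does not depend on the data. Take $m\ge W$ so large that $3\theta<p^\star$. An accurate user then has

$$T\subseteq F(\widehat{\mathcal D}_j,2\theta)\subseteq F(\mathcal D,\theta)\subseteq F(\widehat{\mathcal D}_j,0)\subseteq K.$$

The two middle inclusions and the monotonicity of pointers give $i^\circ\in B_j$. The two outer inclusions and (2) show that every index in $B_j$ is good. Apply Lemma 2.3 with $G$ the set of good indices in $[f]$, and generate from the selected language. □

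### C.2 Proof of Theorem 4.3

For $c\ge1$, let $F^c$ be the set of strings held by at least $c$ users. For neighbors, $F^{c+1}(S')\subseteq F^c(S)$, and the same holds with $S$ and $S'$ exchanged. For $i\le f$, let $\sigma(i)$ be the least $a\in\{0,\dots,\tau-1\}$ with

$$P_i(F^{\tau-a})\ge\max_{i'\le f}P_{i'}(F^{\tau+a}),$$

and let $\sigma(i)=\tau$ if there is none.

**Privacy.** If $a\le\tau-2$ satisfies this inequality on $S$, the inclusions show that $a+1$ satisfies it on $S'$. So $\sigma$ has sensitivity $1$. A maximizer of $P_i(F^\tau)$ has $\sigma=0$. The exponential mechanism with score $-\sigma$ therefore picks an index with $\sigma=\tau$ with probability at most $fe^{-\varepsilon\tau/2}\le\delta/4$. In that case, replace the index by one with $\sigma=0$. By Lemma A.2, the resulting index $\hat i$ is $(\varepsilon,\delta)$-DP. Generate from $L_{\hat i}$.

**Utility.** We always have $\sigma(\hat i)<\tau$, so $P_{\hat i}(F^1)\ge P_{i^\star}(F^{2\tau})$. Since $F^1\subseteq K$, (2) shows that $L_{\hat i}$ is good whenever $T\subseteq F^{2\tau}$. Otherwise some string of $T$ is missed by some set of $n-2\tau$ users. A union bound over the string and the set completes the proof. □

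### C.3 Proof of Theorem 4.4

Take $\rho(m)=r(nm)+\log 2n$, $g=\theta^{1/3}$ and $h=\min\{m,\lfloor1/g\rfloor\}$. Then $g\to0$ and $h\to\infty$. For a distribution $Q$, let $\nu(Q)$ be the law of the finite set $\{u\in\mathcal U_h:Q(u)>\Theta\}$, where $\Theta$ is uniform on $[0,g]$. Apply Lemma 2.4 with $\nu_j=\nu(\widehat{\mathcal D}_j)$ to release a set $F$. Generate from a language that maximizes $P_i(F)$ over $i\le m$. Privacy follows by post-processing.

Suppose that all users are accurate. Coupling with the same $\Theta$ shows that each $\nu_j$ is within $h\theta/g\le g$ of $\nu(\mathcal D)$. For large $m$ we have $g\le\delta/8$, $h\ge W$, $g+\theta<p^\star$ and $m\ge i^\star$. All users then form a cluster, and any draw from any $\nu_j$ satisfies $T\subseteq F\subseteq K$. By (2), the selected language is good. Hence, for large $m$,
$$\mathrm{GenErr}\le ne^{-\rho(m)}+e^{-N^2}\le e^{-r(N)}.\qquad\square$$

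### C.4 Proof of the Upper Bound in Theorem 4.7

**Lemma C.1 (Fractional Covers).** *Let $\mathcal V$ be a non-dispersed family of subsets of an infinite set $X\subseteq\mathcal U$. For every finite $\mathcal V'\subseteq\mathcal V$ and every $\eta>0$, some distribution $\mu$ on $X$ has atoms of mass at most $\eta$ and satisfies $\mu(V)\ge1-\gamma$ for all $V\in\mathcal V'$.*

*Proof.* The case $\mathcal V'=\varnothing$ is immediate. Otherwise, partition $X$ into finitely many cells according to membership in the sets of $\mathcal V'$. For any distribution on $\mathcal V'$, infinitely many $x$ have $\Pr[x\in V]>1-\gamma$. So some infinite cell lies in $V$ with probability greater than $1-\gamma$. The minimax theorem for finite games gives a random infinite cell that lies in each fixed $V\in\mathcal V'$ with probability at least $1-\gamma$. Spread the weight of each cell evenly over $\lceil1/\eta\rceil$ of its strings. □

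**The bound $\lceil1/\delta\rceil$.** Pick a uniformly random user $j$, and generate from a language that maximizes $P_i(F_j)$ over $i\le m$. This is $(0,1/n)$-DP. By (2), its error is at most $|T|(1-p^\star)^m+e^{-N^2}$ for $m\ge i^\star$.

If $1+\log^*d>1/\delta$ and $c_0\ge5$, this is the smaller of the two upper bounds. So assume $1+\log^*d\le1/\delta$. Then some $n=O(\varepsilon^{-1}(1+\log^*d)\log^2(2/\delta))$ meets the requirements of Lemmas 2.4 and A.4, with parameters $(\varepsilon/2,\delta/2)$ and $H=d+2$. We analyze Algorithm 1 for this $n$.

**The algorithm is well defined.** In a run, $\Gamma_{t+1}=\Gamma_t-Y_0$ for some $Y_0\subseteq\{u_{t+1}\}$. Hence $\mathcal V_k(\Gamma_{t+1},t+1)\subseteq\mathcal V_k(\Gamma_t,t)$ for every $k$, and levels never increase. Levels lie in $\{0,\dots,d+1\}$, so there are at most $d+2$ checkpoints. Every word starts with $(\mathcal C,0)$. In Step 4, the time of the checkpoint $v$ itself qualifies, so a last qualifying time exists.

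**Privacy.** A word depends on one record. Given $\ell$, so does $\nu_j$. The algorithm is thus an adaptive composition of two $(\varepsilon/2,\delta/2)$-DP steps.

**Consensus is always reached.** At least $3n/4$ users have the same $\ell$-th letter $v$. Each of their distributions is $\mu_v$ conditioned on an event of probability at least $1-\gamma$. So each is within $\gamma=(\delta/2)/8$ of $\mu_v$, and these users form a cluster. The output is therefore a draw from some $\nu_j$. Every $\nu_j$ has atoms of mass at most $2e^{-N}$. Hence the output occurs in the data with probability at most $2Ne^{-N}$.

**Validity.** Let $\mathcal D$ be admissible and let $\Gamma^\star$ be its set of good languages. Then $\Gamma^\star=\mathcal C-(\mathcal U_t\setminus K)$ for all $t\ge W$. Put $k^\star=\mathrm{rk}(\Gamma^\star)\le d$.

By the definition of rank, $\mathcal V_k(\Gamma^\star,t)$ is dispersed for all $t$ when $k<k^\star$. The family $\mathcal V_{k^\star}(\Gamma^\star,t)$ is not dispersed once $t$ is large. So we can fix $t^\star\ge W$ with $\mathrm{lev}(\Gamma^\star,t^\star)=k^\star$.

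Let $m\ge t^\star$, and let $E$ be the event that every user holds every string of $K\cap\mathcal U_{t^\star}$. Then $\Pr[E^c]\le nt^\star(1-p_1)^m$, where $p_1>0$ is the least mass of such a string, or $1$ if there is none.

On $E$, every run has $\Gamma_t=\mathcal C-(\mathcal U_t\setminus K)$ for all $t\le t^\star$. The checkpoints up to time $t^\star$ are thus common to all users and depend only on $K$. Say there are $\ell^\star$ of them, and let the last be $v^\star=(\Gamma_{t_0},t_0)$. Its level is $k^\star$, since the level does not drop between $t_0$ and $t^\star$.

We have $\Gamma^\star=\Gamma_{t_0}-Y$ for $Y=(\mathcal U_{t^\star}\setminus\mathcal U_{t_0})\setminus K$. So $V(\Gamma^\star)\in\mathcal V_{k^\star}(v^\star)$. For large $m$ it is among the first $m$ members of this family, and then

$$\mu_{v^\star}(V(\Gamma^\star))\ge1-\gamma.\tag{4}$$

On $E$, Step 3 returns $\ell\ge\ell^\star$. The $\ell$-th letter of each user is either $v^\star$ or a checkpoint later than $t^\star$. In the first case, (4) shows that time $t^\star$ qualifies in Step 4. In the second case, the time of that checkpoint qualifies. So every user chooses a time $t\ge t^\star$, and every $\nu_j$ is supported on $V(\Gamma_t)\subseteq V(\Gamma^\star)\subseteq K$.

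For large $m$ we conclude that
$$\mathrm{GenErr}\le nt^\star(1-p_1)^m+2Ne^{-N},$$
which is exponentially small in $m$. □

### C.5 Proof of Corollary 4.8

(a) Suppose that $\mathrm{rk}(\Gamma)\ge a+1$. The one-member family $\{V(\Gamma)\}$ is not dispersed, because $V(\Gamma)$ is infinite. So some proper subcollection $\Gamma-Y$ has rank at least $a$. By induction, $\mathrm{edim}_\gamma(\mathcal C)\le|\mathcal C|-1$.

Now take pairwise disjoint languages and $\gamma\le1/2$. We show by induction that $|\Gamma|\ge2^a$ implies $\mathrm{rk}(\Gamma)\ge a$. Split a finite $\Gamma$ of size at least $2^{a+1}$ into two parts of size at least $2^a$. Given $t$, choose one part at random, and let $Y$ contain one string outside $\mathcal U_t$ from each of its languages. Then $\Gamma-Y$ is the other part, and each string lies in $V(\Gamma-Y)$ with probability at most $1/2$. So $k$ disjoint languages have dimension at least $\lfloor\log_2k\rfloor$. Apply Theorem 4.7 and $n_{\exp}\ge1$.

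(b) Each language has exactly one string of each length. Let $\Gamma_v$ be the nonempty set of languages that contain $v$. For the empty string this is $\mathcal C$. Given $v$ and $t$, choose a length $\lambda>|v|$ that exceeds the length of every string in $\mathcal U_t$. Choose distinct extensions $v',v''$ of $v$ of length $\lambda$.

Declaring all other strings of length $\lambda$ absent turns $\Gamma_v$ into $\Gamma_{v'}$, and likewise for $v''$. The sets $V(\Gamma_{v'})$ and $V(\Gamma_{v''})$ have finite intersection. By induction, every $\Gamma_v$ has rank at least $a$ for all $a$ when $\gamma=1/2$. Theorem 5.3 therefore excludes $\delta<1/n$. The random-user generator of Appendix C.4 handles $\delta\ge1/n$. □

## D Proofs for Section 5 (Lower Bounds)

We use the theorem of Erdős and Rado [1952] in the form given by Alon et al. [2019]. Let $\mathrm{twr}_1(x)=x$ and $\mathrm{twr}_{k+1}(x)=2^{\mathrm{twr}_k(x)}$. Let $h>k\ge2$, $Q\ge2$ and $M\ge\mathrm{twr}_k(3hQ\log_2Q)$. Then, for every coloring of the $k$-subsets of $[M]$ with $Q$ colors, there is a set of size $h$ whose $k$-subsets all have the same color.

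*Proof of Lemma 5.2.* Call the algorithm $\mathcal B$, and always give it sorted inputs. For $z_0<\dots<z_n$ in $[M]$, let $q_i$ be the probability that $\mathcal B$ outputs at most $z_i$ when its input is the other $n$ numbers. Then $q_0\le\beta$ and $q_n\ge1-\beta$.

Put $\xi=\beta/(2n)$. Color $\{z_0,\dots,z_n\}$ by the vector $(q_0,\dots,q_n)$, with each entry rounded down to a multiple of $\xi$. This uses at most $Q=(\lfloor1/\xi\rfloor+1)^{n+1}$ colors. Let $J=\lfloor ne^\varepsilon/\beta\rfloor+1$ and $h=n+2J$.

Suppose that a set of size $h$ is monochromatic, with color $(\bar q_0,\dots,\bar q_n)$. Some $i\in[n]$ has $\bar q_i-\bar q_{i-1}\ge(1-2\beta-\xi)/n$. Fix the $i-1$ smallest and the $n-i$ largest elements of the set. Write the remaining elements as
$$y_0<x_1<y_1<\dots<x_J<y_J.$$
Let $z^l$ be the input formed by the fixed elements and $x_l$. It has $i$ entries below $y_l$ and $i-1$ entries below $y_{l-1}$. Therefore

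$$\Pr\big[y_{l-1}<\mathcal B(z^l)\le y_l\big]\ge\bar q_i-\bar q_{i-1}-\xi\ge\frac{1-3\beta}n=\delta+\frac\beta n.$$

The inputs $z^l$ differ only in coordinate $i$. By privacy, $\mathcal B(z^1)$ falls in each of these $J$ disjoint intervals with probability at least $e^{-\varepsilon}\beta/n$. The total exceeds $1$, a contradiction.

Hence $M<\mathrm{twr}_{n+1}(3hQ\log_2Q)$. It follows that
$$\log^*M\le n+\log^*(3hQ\log_2Q)\le n+\log^*(ne^\varepsilon/\beta)+O(1).\qquad\square$$

## E Limitations and Future Work

The two sides of Theorem 4.7 differ by a factor polynomial in $1/\varepsilon$ and $\log(1/\delta)$. Our exact pure-DP exponent needs $m\to\infty$. We do not address the non-private gap between $o(N)$ and $N$ in the identification exponent. The utility guarantees assume that all users sample independently from one distribution, although privacy holds for arbitrary records. Finally, the results are information-theoretic, and we do not claim that the ranks used by Algorithm 1 are computable.
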